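# A Berry–Esseen theorem for center-outward distribution and quantile functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Esseen's smoothing inequality to center-outward distribution and quantile functions. The inequality compares a smooth law with an arbitrary probability, possibly discrete, in the local uniform norm. It implies that the center-outward distribution and quantile functions of a standardized sum of $n$ i.i.d. random vectors are within $C\,\mathrm E|X|^3/\sqrt n$ of their Gaussian counterparts on compact sets. The rate is optimal in every dimension. It also holds at the median, where the spherical uniform density is singular. For $d\ge4$ the restriction to compact sets cannot be removed. We also obtain a Cornish–Fisher expansion and the limit of the center-outward median of a random walk.

## 1 Introduction

On the real line, weak convergence to a continuous law implies uniform convergence of distribution functions. Esseen's inequality makes this quantitative: if $\rm P$ has a bounded density, then
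$$\sup_x|F_\mu(x)-F_{\rm P}(x)|\le C\Big(\int_{-T}^{T}\frac{|\hat\mu(\xi)-\hat{\rm P}(\xi)|}{|\xi|}\,d\xi+\frac1T\Big).$$
It requires nothing of $\mu$, and it leads to the Berry–Esseen theorem and to expansions for quantiles.

In $\mathbb R^d$, the center-outward distribution function $\mathbf F_\pm$ and its inverse $\mathbf Q_\pm$ are defined by optimal transport to the spherical uniform law [5, 14]. Their regularity was studied in [9, 7]. Del Barrio and González-Sanz [6] extended it to non-convex supports. They also proved that weak convergence implies uniform convergence of continuous center-outward distribution functions. Segers [18] treats the multivalued case. These results give no rate.

The known multivariate Berry–Esseen bounds, over convex sets [1] or in the Prokhorov metric [22], do not by themselves give the right rate. An atom of mass $\varepsilon$ changes those distances by at most $\varepsilon$, but it can create a jump of size $\varepsilon^{1/d}$ in $\mathbf F_\pm$. One can instead combine the Wasserstein bound of [4] with $L^2$ stability [15] and interpolate, as in [10]. This gives $n^{-1/(d+2)}$, away from the median and under four moments. The results of this paper are as follows.

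1. Esseen's inequality holds locally for $\mathbf F_\pm$ and $\mathbf Q_\pm$ in every dimension, with the Prokhorov distance as one additional term (Theorem 2.1).
2. With three moments and no smoothness of the summands, the error in the central limit theorem is $O(n^{-1/2})$ on compact sets, median included (Theorem 3.1). A bound of this order on all of $\mathbb R^d$ would need at least $(d+3)/2$ moments (Proposition 3.2).
3. For non-lattice summands with four moments, the term of order $n^{-1/2}$ can be identified. In particular, the median of $X_1+\dots+X_n$ converges to $-c_d\,\mathrm E[|X|^2X]$, with $c_d>0$ (Theorem 3.3).

The closest analytic work is that of Goldman, Huesmann and Otto [11]. By a Campanato iteration, they compare the optimal displacement between a rough measure and Lebesgue measure with the gradient of a solution of Poisson's equation. Here the densities vary, the reference density is singular, and the tails are controlled only in probability. The first variation of transport quantiles under contamination, which has a pole, is studied in [12]. The test functions of Lemma 4.2 are smoothed and localized counterparts of that influence function. Wang and Li [21] recently proved uniqueness of the median for convex supports, under local two-sided density bounds. Their rigidity theorem contains Lemma 4.4, of which we give a short direct proof.

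Section 2 states the smoothing inequality and Section 3 presents its consequences. Sections 4 and 5 contain the longer proofs.

### 1.1 Center-outward functions of an arbitrary probability

Let $d\ge2$. The spherical uniform law ${\rm U}_d$ has density $u_d(u)=a_d^{-1}|u|^{1-d}$ on the open unit ball $\mathbb B_d$, where $a_d$ is the area of the unit sphere. For every probability $\mu$ on $\mathbb R^d$ there is a unique convex $\psi_\mu$ on $\mathbb B_d$, vanishing at $0$, whose gradient pushes ${\rm U}_d$ to $\mu$ [16]. Put
$$\varphi_\mu(x)=\sup_{|u|<1}\big(\langle x,u\rangle-\psi_\mu(u)\big),\qquad \mathbf F^\mu_\pm=\partial\varphi_\mu,\qquad \mathbf Q^\mu_\pm=\partial\psi_\mu .$$
The function $\varphi_\mu$ is 1-Lipschitz, and $\varphi_\mu(x)/|x|\to1$ at infinity.

If $\mu_k\to\mu$ weakly, both potentials converge locally uniformly (see [6, 18]). Indeed, tightness and monotonicity bound $\partial\psi_{\mu_k}$ locally, and uniqueness identifies every limit. The subdifferentials therefore converge uniformly on compact sets on which the limit is single-valued.

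If $\mu$ is spherically symmetric with a density, and $G(r)=\mu(r\mathbb B_d)$, then $\mathbf F^\mu_\pm(z)=G(|z|)z/|z|$.

### 1.2 Notation

For a set $S\subset\mathbb R^d$ we write $|S-a|=\sup_{y\in S}|y-a|$. Thus estimates for multivalued maps hold for every selection. The open ball of center $z$ and radius $r$ is $B(z,r)$, and $tB$ is the concentric dilate of a ball $B$. We write $\hat\mu$ for the characteristic function of $\mu$ and $\pi$ for the Prokhorov distance. By Strassen's theorem, if $\pi(\mu,{\rm P})<\varepsilon$, there are $Y\sim\mu$ and $Z\sim\rm P$ with $\Pr(|Y-Z|>\varepsilon)\le\varepsilon$. Positive constants $c,C$ may change from line to line.

## 2 A smoothing inequality for center-outward functions

Fix a probability $\rm P$, and denote its potentials and maps by $\varphi,\psi,\mathbf F_\pm,\mathbf Q_\pm$.

***Assumption B.*** *$\rm P$ has a density $p$, and $\mathbf F_\pm$ is single-valued and Lipschitz on $\mathbb R^d$.*

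Call a point $z$ *ordinary* if $\mathbf F_\pm(z)\neq0$ and $\varphi$ is smooth, with positive definite Hessian, near $z$. Call the origin *central* if $\rm P$ is spherically symmetric and $p$ is smooth and positive near $0$. Let $\mathcal R$ be the open set of ordinary and central points. On $\mathcal R$ the density is smooth and positive, $\mathbf F_\pm$ is a homeomorphism onto an open subset of $\mathbb B_d$, and $\mathbf Q_\pm(\mathbf F_\pm(z))=\{z\}$.

Under the hypotheses of [6, Theorem 2.1], with a smooth density, every interior point of the support outside the median set is ordinary. The standard Gaussian law satisfies Assumption B with $\mathcal R=\mathbb R^d$.

**Theorem 2.1.** *Let $\rm P$ satisfy Assumption B and let $K\subset\mathcal R$ be compact. There are $C,\varepsilon_0>0$ with the following property. If $\mu$ is any probability, $T>0$, and*
$$\varepsilon:=\int_{|\xi|\le T}\frac{|\hat\mu(\xi)-\hat{\rm P}(\xi)|}{|\xi|}\,d\xi+\frac1T+\pi(\mu,{\rm P})\le\varepsilon_0,$$
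*then*
$$\sup_{x\in K}|\mathbf F^\mu_\pm(x)-\mathbf F_\pm(x)|+\sup_{u\in\mathbf F_\pm(K)}|\mathbf Q^\mu_\pm(u)-\mathbf Q_\pm(u)|\le C\varepsilon .$$

For $\mu=(1-t){\rm P}+t\delta_x$, the choice $T=t^{-1/d}$ gives the bound $Ct^{1/d}$. This is the correct order when $x\in K$ is ordinary, since ${\rm U}_d(\mathbf F_\pm^\mu(x))\ge t$.

The proof compares two facts. Let $s$ be the largest error in the quantile function, and suppose $s\gg\varepsilon$. A linear estimate shows that the average error over a ball of radius $Ns$ is at most about $s/N$. A Liouville theorem shows that the error is almost constant on that ball. For large $N$ the two are incompatible. Deriving estimates from Liouville theorems in this way follows the pattern of [19].

## 3 Consequences

In this section $\rm P$ is the standard Gaussian law. Let $X,X_1,X_2,\dots$ be i.i.d. with mean zero, identity covariance and $\beta=\mathrm E|X|^3<\infty$. Let $\mu_n$ be the law of $n^{-1/2}(X_1+\dots+X_n)$, with center-outward functions $\mathbf F^n_\pm$ and $\mathbf Q^n_\pm$.

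### 3.1 Berry–Esseen theorem

**Theorem 3.1.** *For every $R<\infty$, $\tau\in[0,1)$ and $n\ge1$,*
$$\sup_{|x|\le R}|\mathbf F^n_\pm(x)-\mathbf F_\pm(x)|+\sup_{|u|\le\tau}|\mathbf Q^n_\pm(u)-\mathbf Q_\pm(u)|\le C(d,R,\tau)\frac{\beta}{\sqrt n}.$$
*In particular, every center-outward median of $X_1+\dots+X_n$ has norm at most $C(d)\beta$.*

*Proof.* Apply [17, Chapter V, Lemma 1] to the one-dimensional projections. This gives
$$|\hat\mu_n(\xi)-\hat{\rm P}(\xi)|\le\frac{16\beta}{\sqrt n}|\xi|^3e^{-|\xi|^2/3}\qquad\text{for }|\xi|\le T_n:=\frac{\sqrt n}{4\beta}.\tag{3.1}$$
Yurinskii's theorem [22] states that $\pi(\mu_n,{\rm P})\le C(d)\beta/\sqrt n$. Theorem 2.1 now proves the claim when $\beta/\sqrt n$ is small. In the remaining case it suffices to bound the left side by a constant. For $\mathbf F^n_\pm$ this is immediate. For $\mathbf Q_\pm^n$, convexity gives $\sup_{|u|\le\tau}|\partial\psi_{\mu_n}(u)|\le C\int|\nabla\psi_{\mu_n}|\,d{\rm U}_d\le C\sqrt d$. ∎

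The rate is optimal for both maps. If $X$ is uniform on $\{-1,1\}^d$, then near any fixed nonzero point $\mu_n$ has an atom $x_n$ of mass at least $cn^{-d/2}$. The set $\mathbf F^n_\pm(x_n)$ then has diameter at least $cn^{-1/2}$, and all its points have $x_n$ as a quantile.

In contrast with dimension one, $R$ cannot in general be infinite.

**Proposition 3.2.** *Let $3\le s<(d+3)/2$. There are standardized summand laws, depending on $n$ and with bounded moments of order $s$, for which $\sqrt n\,\sup_{x\in\mathbb R^d}|\mathbf F^n_\pm(x)-\mathbf F_\pm(x)|\to\infty$.*

*Proof.* Let $J$ be Bernoulli with mean $n^{-s}$. Let $X$ be the sum of $n(J-n^{-s})e_1$ and an independent centered Gaussian vector chosen to make the covariance the identity. Then $\mathrm E|X|^s\le C$. Put $\varepsilon=n^{-1/2}$ and $L=\varepsilon^{-(d+3-2s)}$, so that $n^{1-s}=\varepsilon^{d+1}L$. Counting the indices with $J_i=1$ gives, for each fixed $c'>0$ and large $n$,
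$$\mu_n\big(B(\sqrt n\,e_1,1)\big)\ge c\,\varepsilon^{d+1}L,\qquad \mu_n\big(|x|\ge c'\sqrt L\big)\le2\varepsilon^{d+1}L .$$

Suppose the supremum is $O(\varepsilon)$ along a subsequence. The image of $B(\sqrt n\,e_1,1)$ under $\mathbf F^n_\pm$ then lies in $B(e_1,C\varepsilon)$, and it has ${\rm U}_d$-measure at least $c\varepsilon^{d+1}L$. Hence there are $y\in B(\sqrt n\,e_1,1)$ and $u\in\mathbf F^n_\pm(y)$ with $h:=1-u_1\ge c\varepsilon^2L$.

For $u'\in\mathbb B_d$ with $u_1'>1-h/2$ we have $|u'-u|\le2\sqrt h$. By monotonicity, every $y'\in\mathbf Q^n_\pm(u')$ satisfies
$$2\sqrt h\,|y'|\ge\langle y,u'-u\rangle\ge h/(2\varepsilon)-2\sqrt h,$$
so $|y'|\ge c'\sqrt L$. These points $u'$ form a cap of measure at least $ch^{(d+1)/2}\ge c\,\varepsilon^{d+1}L^{(d+1)/2}$. Since $L\to\infty$, this contradicts the tail bound. ∎

We do not determine whether $\max\{3,(d+3)/2\}$ moments suffice for the rate $n^{-1/2}$ on the whole space.

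### 3.2 Cornish–Fisher expansion and the median

Let $G$ be the distribution function of the norm $\zeta$ of a standard Gaussian vector. Put
$$V(r)=\frac{G'(r)}{rG(r)},\qquad A=(\nabla^2\varphi)^{-1},\qquad q(z)=\tfrac16\mathrm E\big[\langle X,z\rangle^3-3|X|^2\langle X,z\rangle\big].$$
Let $b$ solve $b''=(d-1)Vb$ on $(0,\infty)$ with $b(\infty)=1$. This solution exists because $\int_1^\infty rV\,dr<\infty$. It is positive and decreasing.

**Theorem 3.3.** *Assume that $\mathrm E|X|^4<\infty$ and that $|\mathrm Ee^{i\langle\xi,X\rangle}|<1$ for $\xi\ne0$. The problem*
$$-\operatorname{div}(pA\nabla w)=qp,\qquad w(0)=0,\qquad\int\langle A\nabla w,\nabla w\rangle\,d{\rm P}<\infty\tag{3.2}$$
*has a unique locally Lipschitz weak solution on $\mathbb R^d$. The field $\Gamma=A\nabla w$ extends continuously to the origin, and for every $\tau<1$,*
$$\sup_{|u|\le\tau}\big|\mathbf Q^n_\pm(u)-\mathbf Q_\pm(u)-n^{-1/2}\,\Gamma(\mathbf Q_\pm(u))\big|=o(n^{-1/2}).$$
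*In particular, the median set of $X_1+\dots+X_n$ converges to the point*
$$\Gamma(0)=-c_d\,\mathrm E[|X|^2X],\qquad c_d=\frac{\mathrm E[\zeta\, b(\zeta)(d+2-\zeta^2)]}{2(d+2)\,\mathrm E[\zeta\, b(\zeta)]}>0 .$$

For $d=1$ the formula gives $b=1$ and $c_1=1/6$, the classical constant for the median of a sum [13].

## 4 Proof of Theorem 2.1

Write $\mathbf F=\mathbf F_\pm$, and let $\Lambda$ be its Lipschitz constant. Put $v=\varphi_\mu-\varphi$, and at ordinary points put $A=(\nabla^2\varphi)^{-1}$. For $z\in\mathcal R$ define
$$D(z)=\mathbf Q^\mu_\pm(\mathbf F(z))-z,\qquad w(z)=(\psi_\mu-\psi)(\mathbf F(z)).$$
Then $w$ is locally Lipschitz and $D=A\nabla w$ almost everywhere.

Let $K\subset\mathcal R$ be compact and let $K'$ be a neighborhood of $K$. By Section 1.1, as $\pi(\mu,{\rm P})\to0$,
$$\sup_K|D|\to0,\qquad\text{and eventually}\quad\mathbf F^\mu_\pm(K)\subset\mathbf F(K').\tag{4.1}$$

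We use three standard facts about Alexandrov solutions of the Monge–Ampère equation [8].

- If two convex functions have the same Monge–Ampère measure, their difference attains its extrema over a closed ball on the boundary.
- A solution with smooth positive right side has interior estimates of every order in each compactly contained section.
- An entire solution with constant positive right side is a quadratic polynomial (Jörgens–Calabi–Pogorelov).

The first lemma controls the influence of distant mass. It combines an energy inequality of the kind used by Berman [2] with the truncation method of Boccardo and Gallouët [3].

**Lemma 4.1.** *Let $B$ be a ball whose closure consists of ordinary points. If $\pi(\mu,{\rm P})<\varepsilon\le1$, then $\inf_{m\in\mathbb R}\int_B|v-m|\le C\varepsilon$.*

*Proof.* We first show that every bounded nondecreasing $H\in C^1(\mathbb R)$ satisfies
$$c\int H'(v)\,|\nabla v|\min\{|\nabla v|,|\mathbf F|\}\,d{\rm P}\le\int H(v)\,d({\rm P}-\mu).\tag{4.2}$$
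Mollify $\varphi$ and $\varphi_\mu$ at scale $\delta$, multiply by $1-\delta$, and add $\delta\sqrt{1+|x|^2}$. Call the results $f_0$ and $f_1$, and put $g=f_1-f_0$ and $f_t=f_0+tg$. For $t\in[0,1]$, the map $\nabla f_t$ is a diffeomorphism onto $\mathbb B_d$. Its inverse $x_t$ satisfies $\dot x_t=-(\nabla^2f_t)^{-1}\nabla g$. Integrating in $t$ and changing variables gives
$$\int\big[H(g(x_0))-H(g(x_1))\big]d{\rm U}_d=\int_0^1\!\!\int H'(g)\,\langle\operatorname{cof}(\nabla^2f_t)\nabla g,\nabla g\rangle\,u_d(\nabla f_t)\,dx\,dt .$$

The integrand is nonnegative, so we may keep only $t\le\frac12\min\{1,|\nabla f_0|/|\nabla g|\}$. For these $t$ we have $\nabla^2f_t\ge\frac12\nabla^2f_0$ and $|\nabla f_t|\le2|\nabla f_0|$. The cofactor map is monotone on positive matrices, and $\nabla^2f_0\le(\Lambda+1)I$. Hence the integrand is at least
$$c\,H'(g)\,|\nabla g|^2\,u_d(\nabla f_0)\det\nabla^2f_0 .$$
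Let $\delta\to0$. Almost everywhere, $x_0\to\nabla\psi$, $x_1\to\nabla\psi_\mu$, $\nabla g\to\nabla v$ and $\nabla^2f_0\to\nabla^2\varphi$. Moreover, $u_d(\mathbf F)\det\nabla^2\varphi=p$ holds $\rm P$-a.e. [20, Theorem 4.8]. Dominated convergence and Fatou's lemma give (4.2).

Let $m$ be a median of $v$ on $B$ for Lebesgue measure, and take
$$H'(t)=(1+|t-m|/\varepsilon)^{-1-1/d}.$$
The oscillation of $H$ is $2d\varepsilon$. Take a Strassen coupling $(Y,Z)$. When $|Y-Z|\le\varepsilon$, we have $|v(Y)-v(Z)|\le2\varepsilon$, so $H'\le9H'(v(Z))$ between these two values. On the same event, convexity of $v+\frac\Lambda2|\cdot|^2$ gives $v(Z)-v(Y)\le\varepsilon|\nabla v(Z)|+\Lambda\varepsilon^2$. Therefore
$$\int H(v)\,d({\rm P}-\mu)\le C\varepsilon^2+9\varepsilon\int H'(v)|\nabla v|\,d{\rm P}.$$

Fix a large $C_0$. The part of the last term where $\min\{|\nabla v|,|\mathbf F|\}\ge C_0\varepsilon$ is absorbed by the left side of (4.2). The rest is $O(\varepsilon^2)$, because $|\nabla v|\le2$ and ${\rm P}(|\mathbf F|\le C_0\varepsilon)\le C_0\varepsilon$. Since $p$ and $|\mathbf F|$ are bounded below on $B$, we obtain $\int_BH'(v)|\nabla v|^2\le C\varepsilon^2$.

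Thus the function $\operatorname{sgn}(v-m)\big[(1+|v-m|/\varepsilon)^{(d-1)/(2d)}-1\big]$ has median zero and bounded Dirichlet integral on $B$. The Sobolev–Poincaré inequality bounds its $L^{2d/(d-1)}(B)$ norm, which is the claim. ∎

Next we build test functions that measure local averages of $D$. There are two settings.

- **(O)** $B$ is a fixed ball of radius at most 1 whose closure consists of ordinary points, $B(z_0,2l)\subset B$, and $0<r\le l/8$.
- **(C)** The origin is central, $l$ is small and fixed, $B=B(0,4l)$, and $0<6r\le|z_0|\le l/4$.

Constants do not depend on $z_0$ or $r$, nor on $l$ in (O). Let $\rho$ be a standard mollifier of integral one supported in $B(z_0,r)$, and let $\mathcal A=B(z_0,l)\setminus B(z_0,l/2)$.

**Lemma 4.2.** *For every unit vector $e$ there is $\chi\in C^{1,1}$, supported in $B(z_0,l)$, such that*
$$|\nabla^j\chi(z)|\le C(r+|z-z_0|)^{1-d-j},\qquad j=0,1,2,\tag{4.3}$$
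*and such that every Lipschitz function $f$ on $B$ satisfies*
$$\Big|\int\langle e,A\nabla f\rangle\rho\,dz-\int\langle A\nabla f,\nabla\chi\rangle\,d{\rm P}\Big|\le Cl^{-d-1}\inf_m\int_{\mathcal A}|f-m| .\tag{4.4}$$

*Proof.* Put $\varrho=1$ in (O) and $\varrho(z)=|z|$ in (C). Let $\omega=\varrho^{d-1}$ and $\Omega(z,t)=t^d(t+\varrho(z))^{d-1}$. In (C), the radial and tangential eigenvalues of $\nabla^2\varphi$ at radius $\sigma$ are $G'(\sigma)$ and $G(\sigma)/\sigma$. So in both settings $A$ is comparable to $\omega^{-1}I$, and $|\nabla^jA|\le C_j\omega^{-1}\varrho^{-j}$. Write
$$Lh=\operatorname{div}(pA\nabla h),\qquad\mathcal E(h;S)=\int_S\langle A\nabla h,\nabla h\rangle\,d{\rm P}.$$

*(a) An estimate for solutions.* Suppose $h$ has finite energy and $Lh=0$ weakly in $B(z,t)\subset B$, with $\varrho(z)>0$. We claim that
$$|\nabla h(z)|+\min\{t,\varrho(z)\}\,|\nabla^2h(z)|\le C\omega(z)\Big(\frac{\mathcal E(h;B(z,t))}{\Omega(z,t)}\Big)^{1/2}.\tag{4.5}$$
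If $\varrho(z)\ge t/8$, this is the usual interior estimate on $B(z,t/16)$.

Otherwise we are in (C), and $h$ is a solution in $B(0,t/2)$. In polar coordinates $(\sigma,\theta)$, with $V=G'/(\sigma G)=d\,\sigma^{-2}+O(1)$,
$$Lh=\frac{h_{\sigma\sigma}+V\Delta_\theta h}{a_d\,\sigma^{d-1}},\qquad\mathcal E=\frac1{a_d}\iint\big(h_\sigma^2+V|\nabla_\theta h|^2\big)\,d\sigma\,d\theta.\tag{4.6}$$
Testing with radial functions that are constant near the origin shows that the spherical mean $h_0$ is constant. A spherical harmonic coefficient of degree $k\ge1$ solves $h_k''=k(k+d-2)Vh_k$. Finite energy forces $h_k(0+)=0$.

For small $l$, the function $\sigma^d(1-\sigma)$ is a supersolution of all these equations. Hence $|h_k(\sigma)|\le C(\sigma/\sigma')^d|h_k(\sigma')|$ for $\sigma\le\sigma'$. Square, sum over the harmonics, and average over $\sigma'\in(t/4,t/2)$. This gives
$$\|h(\sigma\,\cdot)-h_0\|_{L^2(\mathbb S_{d-1})}\le C\sigma^d\big(t^{1-2d}\,\mathcal E(h;B(z,t))\big)^{1/2},\qquad\sigma\le t/4 .$$
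The interior estimate on $B(z,|z|/2)$ now yields (4.5).

*(b) The dual solution.* The weight $\omega^{-1}$ is integrable and bounded below. So the completion of $C_c^\infty(B)$ in the energy norm embeds in $H^1_0(B)$ and contains all compactly supported Lipschitz functions. In this space let $h$ solve
$$\int\langle A\nabla h,\nabla f\rangle\,d{\rm P}=\int\langle e,A\nabla f\rangle\rho\,dz\qquad\text{for all }f.\tag{4.7}$$
By Cauchy–Schwarz, $\mathcal E(h;B)\le C/\Omega(z_0,r)$.

For $2r\le t\le l$ put $S=B\setminus B(z_0,t)$ and $I_t=\mathcal E(h;S)$. Let $g$ solve (4.7) with right side $\int_S\langle A\nabla h,\nabla f\rangle\,d{\rm P}$. Then $\mathcal E(g;B)\le I_t$ and $Lg=0$ in $B(z_0,t)$. Symmetry and (4.5) give
$$I_t=\int\langle e,A\nabla g\rangle\rho\,dz\le C\big(I_t/\Omega(z_0,t)\big)^{1/2},$$
so $I_t\le C/\Omega(z_0,t)$.

If $4r\le t=|z-z_0|\le l$, apply (4.5) on $B(z,t/2)$ and use the bound on $I_{t/2}$. We get
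$$|\nabla h(z)|+\min\{t,\varrho(z)\}|\nabla^2h(z)|\le Ct^{-d}\min\{1,\varrho(z)/t\}^{d-1}.$$
Since $d\ge2$, this proves the bounds (4.3) for $h$ with $j=1,2$, and $h$ is $C^{1,1}$ across the origin. On $B(z_0,4r)$ the same bounds follow from the energy bound and the Schauder estimates for $Lh=\operatorname{div}(\rho Ae)$ on $B(z_0,5r)$.

Subtract a constant so that $h$ vanishes at a point of $\partial B(z_0,l)$. Integrating the gradient along that sphere, and then along radii, gives the bound with $j=0$.

*(c) Localization.* Put $\chi=\eta h$, where $\eta$ is a standard cutoff supported in $B(z_0,l)$ and equal to 1 on $B(z_0,l/2)$. Then (4.3) holds. Test (4.7) with $\eta(f-m)$ and integrate by parts. The difference in (4.4) equals
$$\int(f-m)\big[\operatorname{div}(phA\nabla\eta)+p\langle A\nabla h,\nabla\eta\rangle\big]\,dz .$$
The bracket is supported in $\mathcal A$, where $\varrho\ge c$, and it is $O(l^{-d-1})$. ∎

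Fix an even real Schwartz function $\kappa$ of integral one, with $\hat\kappa$ supported in $\mathbb B_d$. Put $\chi_T=\chi*\big(T^d\kappa(T\,\cdot)\big)$.

**Lemma 4.3.** *We have $|\hat\chi_T(\xi)|\le C|\xi|^{-1}\mathbf 1_{|\xi|\le T}$. Suppose moreover that $T\ge1/r$, that $|D|\le s\le r$ on $B(z_0,2l)$, and that $\mathbf F^\mu_\pm(B(z_0,l))\subset\mathbf F(B(z_0,2l))$. Then*
$$\Big|\int\langle D,\nabla\chi\rangle\,d{\rm P}-\int\chi_T\,d(\mu-{\rm P})\Big|\le C\Big(\frac{s^2+T^{-2}}r+\frac{T^{-2}}{l^{d+1}}\Big).$$

*Proof.* Split $\chi$ with a smooth cutoff at distance $1/|\xi|$ from $z_0$. By (4.3), the inner part has $L^1$ norm at most $C/|\xi|$. The Laplacian of the outer part has $L^1$ norm at most $C|\xi|$. This proves the Fourier bound.

Put $M(z)=(r+|z-z_0|)^{-d-1}$. Under the hypotheses, $\mu$ agrees on $B(z_0,l)$ with the image of ${\rm P}|_{B(z_0,2l)}$ under $z\mapsto z+D(z)$. Also $M(z+y)\le(1+|y|/r)^{d+1}M(z)$. These facts and Taylor's formula give
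$$\Big|\int\chi\,d(\mu-{\rm P})-\int\langle D,\nabla\chi\rangle\,d{\rm P}\Big|\le\frac{Cs^2}r,\qquad\int M\,d(\mu+{\rm P})\le\frac Cr+\frac2{l^{d+1}} .$$
Finally, $|\chi-\chi_T|\le CT^{-2}M$, because $\kappa$ is even and rapidly decreasing. ∎

The next two lemmas show that $D$ is almost constant at the scale of its own size.

**Lemma 4.4.** *Let $\Psi_0(y)=\frac d{d+1}|y|^{1+1/d}$. Suppose $\Psi$ is convex on $\mathbb R^d$, has the same Monge–Ampère measure as $\Psi_0$, and $\Psi-\Psi_0$ is Lipschitz. Then $\Psi-\Psi_0$ is affine.*

*Proof.* Put $E(R)=R^{-1}\min_\ell\sup_{|y|\le R}|\Psi-\Psi_0-\ell|$, where $\ell$ ranges over affine functions. The function $E$ is bounded. It suffices to find $\vartheta\in(0,1/2)$ with $E(\vartheta R)\le\frac12E(R)$ for all large $R$, since iteration then gives $E=0$.

Take any $R_j\to\infty$ with $E(R_j)>0$, and let $\ell_j$ be the minimizers. Write
$$\Psi_j(y):=R_j^{-1-1/d}(\Psi-\ell_j)(R_jy)=\Psi_0(y)+\delta_jW_j(y),\qquad\delta_j=E(R_j)R_j^{-1/d}\to0 .$$
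Then $|W_j|\le1$ on $\mathbb B_d$, and $\Psi_j$ solves the same equation as $\Psi_0$. Since $\Psi_0$ is strictly convex, the interior estimates give $\Psi_j\to\Psi_0$ smoothly on compact subsets of $\mathbb B_d\setminus\{0\}$.

Subtract the two equations and apply the linear Schauder estimates. A subsequence of $W_j$ converges on these compact sets to a solution $W$ of
$$d\,W_{tt}+\frac{d-1}tW_t+\frac1{t^2}\Delta_\theta W=0,\qquad t=|y|,\qquad|W|\le1.$$
The exponents in degree $k$ solve $d\lambda^2-\lambda=k(k+d-2)$. The nonnegative ones are $0$ and $1/d$ for $k=0$, then $1$ for $k=1$, and at least $\lambda_2>1$ for $k\ge2$. Parseval's identity and interior estimates give an affine $\ell$ and a number $\alpha$ with
$$|W-\ell-\alpha t^{1/d}|\le C(d)\,t^{\lambda_2}\qquad(t\le1/2).$$

By the comparison principle for $W_j$, the maximum of $W$ on $\{|y|=t\}$ is nondecreasing in $t$, and its minimum is nonincreasing. Since $1/d<1$, this forces $\alpha=0$. Comparison applied to $\Psi_j-\delta_j\ell$ now gives $\sup_{|y|\le\vartheta}|W_j-\ell|\le C(d)\vartheta^{\lambda_2}+o(1)$. Thus, along the subsequence,
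$$E(\vartheta R_j)/E(R_j)\le C(d)\vartheta^{\lambda_2-1}+o(1).$$
Any $\vartheta\in(0,1/2)$ with $C(d)\vartheta^{\lambda_2-1}\le1/4$ has the required property. ∎

**Lemma 4.5.** *Let $\mu_k$ be probabilities with displacements $D_k$, and let $z_k\to z_*\in\mathcal R$ and $0<s_k\to0$. Suppose there is $C_1$ such that, for every $R$, we have $|D_k|\le C_1s_k$ on $B(z_k,Rs_k)$ for large $k$, and*
$$\int_{|\xi|\le R/s_k}|\hat\mu_k-\hat{\rm P}|\,d\xi\to0.\tag{4.8}$$
*Then, along a subsequence, $D_k(z_k+s_kx)/s_k$ converges to a constant vector, locally uniformly in $x$.*

*Proof.* Put $\nu_k(S)=s_k^{-d}\mu_k(z_k+s_kS)$. By (4.8), $\int f\,d\nu_k\to p(z_*)\int f\,dx$ for every Schwartz function $f$ with compactly supported Fourier transform. Fix a strictly positive such function $f_0$, and apply Lévy's continuity theorem to the finite measures $f_0\nu_k$. It follows that $\nu_k\to p(z_*)\,dx$ vaguely.

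After passing to a subsequence there are two cases.

- If $z_*$ is central and $|z_k|=O(s_k)$, we may replace $z_k$ by $0$. Put $\lambda_k=G(s_k)$.
- Otherwise $z_*$ is ordinary or $|z_k|/s_k\to\infty$. Put $\lambda_k=s_k\|\nabla^2\varphi(z_k)\|$.

Along a further subsequence, the maps $\mathbf F_k(x)=(\mathbf F(z_k+s_kx)-\mathbf F(z_k))/\lambda_k$ converge in $C^1_{\rm loc}$ to a homeomorphism $\mathbf F_\infty$ of $\mathbb R^d$. It is $|x|^{d-1}x$ in the first case, and a positive definite linear map in the second. The convex functions
$$\Psi_k(y)=\frac{\psi_{\mu_k}(\mathbf F(z_k)+\lambda_ky)-\psi_{\mu_k}(\mathbf F(z_k))-\lambda_k\langle z_k,y\rangle}{\lambda_ks_k}$$
satisfy $\partial\Psi_k(\mathbf F_k(x))=x+D_k(z_k+s_kx)/s_k$. Hence a subsequence converges locally uniformly to an entire convex $\Psi$ with $|\partial\Psi(\mathbf F_\infty(x))-x|\le C_1$.

The function $\Psi$ is superlinear. By convexity, the points at which $\partial\Psi_k$ meets a given compact set therefore stay bounded. So we may pass to the limit in the push-forward relation and obtain
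$$\int f\big(\nabla\Psi(\mathbf F_\infty(x))\big)\,dx=\int f\,dx,\qquad f\in C_c(\mathbb R^d).$$
Slopes attained at two distinct points form a Lebesgue null set. Hence the Monge–Ampère measure of $\Psi$ is the image of Lebesgue measure under $\mathbf F_\infty$.

Apply Lemma 4.4 in the first case and the Jörgens–Calabi–Pogorelov theorem in the second. In both, the bounded map $\nabla\Psi(\mathbf F_\infty(x))-x$ is constant. Since $\Psi\in C^1$, the subdifferentials $\partial\Psi_k$ converge locally uniformly. ∎

*Proof of Theorem 2.1.* It suffices to prove $|D|\le C\varepsilon$, for small $\varepsilon$, near each point of $\mathcal R$. A finite cover then gives the quantile bound on a compact neighborhood $K'\subset\mathcal R$ of $K$. If $x\in K$ and $u\in\mathbf F^\mu_\pm(x)$, then (4.1) gives $u=\mathbf F(z)$ with $z\in K'$. Since $x-z\in D(z)$, we get $|u-\mathbf F(x)|\le C\Lambda\varepsilon$.

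Suppose the local bound fails at some point. Then, for any fixed neighborhood of that point, there are $\mu_k,T_k$ with $\varepsilon_k\to0$ and $\sup|D_k|/\varepsilon_k\to\infty$ on it. We shall find $z_k,l_k$ and $s_k=|D_k(z_k)|$ such that
$$|D_k|\le2^{d+1}s_k\ \text{ on }B(z_k,3l_k),\qquad s_k=o(l_k),\qquad\varepsilon_k=o(s_kl_k^{d+1}),\tag{4.9}$$
and such that, whenever $z_0=z_k+O(s_k)$,
$$\mathbf F_\pm^{\mu_k}(B(z_0,l_k))\subset\mathbf F(B(z_0,2l_k)),\qquad\inf_m\int_{\mathcal A}|w_k-m|=o(s_kl_k^{d+1}).\tag{4.10}$$

*(a) Ordinary points.* Take a small ball $B$ about the point, with the closure of $3B$ ordinary, and use $\frac12B$ as the neighborhood. A convex function $f$ satisfies $|\partial f(x)|\le Ct^{-d-1}\int_{B(x,t)}|f|$. Apply this to $v_k-m+\frac\Lambda2|\cdot-x|^2$, with $t=t_k:=\varepsilon_k^{1/(d+2)}$. Lemma 4.1 on $3B$ gives
$$|\mathbf F^{\mu_k}_\pm-\mathbf F|\le Ct_k\quad\text{on }2B .$$
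If $z\in\frac32B$ and $y\in z+D_k(z)$, then $y\in2B$ by (4.1), and $\mathbf F(z)\in\mathbf F_\pm^{\mu_k}(y)$. Hence $c|y-z|\le|\mathbf F(y)-\mathbf F(z)|\le Ct_k$. Thus $|D_k|\le Ct_k$ on $\frac32B$.

Choose $z_k\in B$ maximizing the upper semicontinuous function $\operatorname{dist}(z,\partial B)^{d+1}|D_k(z)|$, and put $l_k=\operatorname{dist}(z_k,\partial B)/8$. The first and third statements of (4.9) follow. The third, together with $s_k\le Ct_k$, gives $t_k=o(l_k)$. This proves the second statement and, with (4.1), the inclusion in (4.10).

For $z\in\mathcal A$ and $y\in z+D_k(z)$, Fenchel's equality and convexity give
$$0\le v_k(z)+w_k(z)=\varphi_{\mu_k}(z)-\varphi_{\mu_k}(y)-\langle\mathbf F(z),z-y\rangle\le Ct_ks_k .$$
By Lemma 4.1, the infimum in (4.10) is at most $C\varepsilon_k+Ct_ks_kl_k^d=o(s_kl_k^{d+1})$.

*(b) The central point.* Here we may use the theorem at ordinary points, which is proved by (a) and (c). Take $l_k=l$ and $B$ as in (C), and let $z_k$ maximize $|D_k|$ on $\overline B$. Since $D_k=O(\varepsilon_k)$ away from the origin, we have $z_k\to0$, and the oscillation of $w_k$ on $\mathcal A$ is $O(\varepsilon_k)$. Together with (4.1), this gives (4.9) and (4.10).

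*(c) Conclusion.* We have $1/T_k\le\varepsilon_k=o(s_k)$. So the integral in (4.8) is eventually at most $R\varepsilon_k/s_k$, which tends to zero. By Lemma 4.5, along a subsequence $D_k(z_k+s_k\,\cdot)/s_k$ converges to a constant $e$. Since $|D_k(z_k)|=s_k$, we have $|e|=1$.

Fix $N\ge2^{d+1}$ and put $r=Ns_k$. In (a) take $z_0=z_k$. In (b) take $z_0$ with $|z_0-z_k|=6r\le|z_0|$. In both cases
$$\int\langle e,D_k\rangle\rho\,dz=s_k+o(s_k).$$
On the other hand, Lemmas 4.2 and 4.3, Parseval's identity, (4.9) and (4.10) give
$$\int\langle e,D_k\rangle\rho\,dz\le C\int_{|\xi|\le T_k}\frac{|\hat\mu_k-\hat{\rm P}|}{|\xi|}\,d\xi+\frac{Cs_k}N+o(s_k)=\frac{Cs_k}N+o(s_k).$$
The constant $C$ does not depend on $N$. Taking $N>C$ gives a contradiction. ∎

## 5 Proof of Theorem 3.3

Let $D_n$ and $w_n$ correspond to $\mu_n$, and put $\Gamma_n=\sqrt n\,D_n$. By Theorem 3.1, the fields $\Gamma_n$ are locally uniformly bounded. Along a subsequence, $\sqrt n\,w_n\to w$ locally uniformly, and $\Gamma_n\to\Gamma=A\nabla w$ weakly in $L^2_{\rm loc}$.

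*(a) The limit solves (3.2).* A Taylor expansion shows that $\sqrt n(\hat\mu_n-\hat{\rm P})\to\widehat{qp}$ pointwise. By (3.1), and trivially for $|\xi|>T_n$, this sequence is bounded by $C|\xi|^3$. Hence, for $f\in C_c^\infty$,
$$\int fq\,d{\rm P}=\lim\sqrt n\int\big[f(z+D_n(z))-f(z)\big]\,d{\rm P}=\int\langle\Gamma,\nabla f\rangle\,d{\rm P}.$$
Here (4.1) confines the middle integrand to a fixed compact set.

To bound the energy, put $\mathcal G(y,u)=\varphi(y)+\psi(u)-\langle y,u\rangle\ge0$. The coupling given by $\nabla\psi_{\mu_n}$ minimizes the integral of $\mathcal G$ among couplings of $\mu_n$ and ${\rm U}_d$. Also $\mathcal G(y,\mathbf F(z))\le\frac\Lambda2|y-z|^2$. Bonis [4] proved that the quadratic Wasserstein distance between $\mu_n$ and $\rm P$ is $O(n^{-1/2})$ when $\mathrm E|X|^4<\infty$. Therefore
$$n\int\mathcal G(z+D_n(z),\mathbf F(z))\,d{\rm P}\le C .$$
On compact sets, $n\mathcal G(z+D_n,\mathbf F)=\frac12\langle\nabla^2\varphi\,\Gamma_n,\Gamma_n\rangle+o(1)$. Weak lower semicontinuity shows that $w$ has finite energy.

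*(b) Uniqueness.* Let $h$ be the difference of two solutions. As in Lemma 4.2, its spherical mean is constant. Each other coefficient satisfies $h_k''=k(k+d-2)Vh_k$ and $h_k(0)=0$, so $|h_k|$ is convex. By (4.6), $h_k'\in L^2(0,\infty)$, which forces $h_k=0$. The solution is thus unique, and the whole sequence $\sqrt n\,w_n$ converges.

*(c) The value at the origin.* Put $m=\mathrm E[|X|^2X]$. Then
$$q(z)=Y_3(z)+\frac{|z|^2-d-2}{2(d+2)}\langle m,z\rangle,$$
where $Y_3$ is a homogeneous harmonic cubic. The argument in (b) removes all other modes, so $w(r\theta)=f_1(r)\langle m,\theta\rangle+f_3(r)Y_3(\theta)$. A term is omitted if $m$ or $Y_3$ vanishes.

The equations for $f_1$ and $f_3$ have a regular singular point at $0$ and right sides of order $O(r^d)$. The positive indicial root is $d$ for $f_1$ and exceeds $d+1$ for $f_3$. Hence, for some $\alpha$, both $y:=f_1-\alpha G$ and $f_3$ are $O(r^{d+1})$, with derivatives $O(r^d)$. Since $A\nabla\langle m,\mathbf F\rangle=m$, we get $\Gamma(z)=\alpha m+O(|z|)$. Away from the origin $\Gamma$ is smooth.

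Using $G''-(d-1)VG=-rG'$, we find
$$y''-(d-1)Vy=rG'\Big(\alpha+\frac{d+2-r^2}{2(d+2)}\Big).$$
Multiply by $b$ and integrate over $(0,\infty)$. The boundary term $y'b-yb'$ vanishes at $0$, where $b=O(r^{1-d})$ and $b'=O(r^{-d})$. It vanishes along a sequence tending to infinity, because $y'\in L^2$ and $b'$ decays faster than any power. This gives $\alpha=-c_d$. Finally, $c_d>0$ because $\mathrm E[\zeta^2(d+2-\zeta^2)]=0$ and $b(r)/r$ is strictly decreasing.

*(d) Uniform convergence.* It suffices to show that, if $z_n\to z_*$ along a subsequence, then $\Gamma_n(z_n)\to\Gamma(z_*)$ along a further subsequence.

Put $s_n=n^{-1/2}$. By the non-lattice assumption, $\hat\mu_n$ is exponentially small on $\{T_n\le|\xi|\le R\sqrt n\}$. With (3.1), this proves (4.8). By Lemma 4.5, along a subsequence $\Gamma_n(z_n+s_n\,\cdot)$ converges locally uniformly to a constant $a$.

Fix a unit vector $e$, a small $l$ and a large $N$. Take $r=Ns_n$ and choose $z_0$ as at the end of Section 4. Apply Lemma 4.2 to $\sqrt n\,w_n-w$, and then Lemma 4.3 and (3.2). Since $\|\chi-\chi_{T_n}\|_{L^1}\le CT_n^{-2}/r\to0$, we obtain
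$$\Big|\int\langle e,\Gamma_n-\Gamma\rangle\rho\,dz\Big|\le C\int_{|\xi|\le T_n}\frac{|\sqrt n(\hat\mu_n-\hat{\rm P})-\widehat{qp}|}{|\xi|}\,d\xi+\frac CN+o(1).$$
The integral on the right tends to zero by (3.1) and dominated convergence. The left side tends to $|\langle e,a-\Gamma(z_*)\rangle|$. Since $e$ and $N$ are arbitrary, $a=\Gamma(z_*)$.

The statement about the median follows because the median set of $X_1+\dots+X_n$ is $\sqrt n\,\mathbf Q^n_\pm(0)=\Gamma_n(0)$. ∎
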